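# EXACT UNIVERSALITY OF LINEAR DISCRIMINANT ANALYSIS WITH RANDOM PROJECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask what the error rates of randomly projected linear discriminant analysis (LDA) reveal about the projection when the data dimension $p$ and the reduced dimension $d$ are finite. We show that the mean error rates on all $K$-class Gaussian problems determine the law of the projection subspace if and only if $\min(d,p-d)\le 2\lfloor K/2\rfloor$. Beyond this threshold, some non-uniform projections have exactly the error distribution of a Gaussian projection on every problem. For two classes, the least dimension of a set carrying such a projection lies between $2\max(d,p-d)$ and $2(p-2)$, against $d(p-d)$ for the Gaussian one. Finally, for fixed $K$, we prove that such a projection can be chosen to cost only $p\,\mathrm{polylog}(p)$ operations per datum. The identities have no error term and hold for all means and all positive definite covariances.

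## 1. INTRODUCTION

LDA is the optimal classifier for Gaussian classes with a common covariance, and in high dimension it is often preceded by a random projection. Elkhalil, Kammoun, Calderbank, Al-Naffouri and Alouini [1] computed the error of this procedure when $d$ and $p$ grow proportionally. Their limit is the same for all projections with i.i.d. entries satisfying a moment condition. It is natural to wonder whether the law of the projection is forgotten only in the limit, or whether part of it is invisible to LDA in every dimension.

Later works widened the class of projections that behave approximately like a Gaussian one. Sub-Gaussian sketches are treated in [2], asymptotically free sketches in [3], and randomized Hadamard sketches for least squares in [4]. Fast transforms preserve distances [5, 6], and Kac's walk approximates a uniform rotation on low-degree tests [7]. These results are asymptotic or carry an approximation error. The recent exact formulas of [8] are specific to Gaussian and uniformly random orthonormal embeddings.

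In this paper, we determine when two random projections perform identically on all $K$-class problems. We then find, within a factor of two, how many continuous parameters are needed to reproduce the Gaussian performance, and we show that it can be reproduced exactly in near-linear time. The first result rests on a chain of invariant spaces of functions on the Grassmannian. This chain is due to Howe and Lee [9], whose work was applied to the cosine transform in [10]. We identify which member of the chain LDA generates. To our knowledge, this identification and the two constructions are new.

Section 2 describes the setting, section 3 contains the results and their proofs, and section 4 lists what remains open.

## 2. LINEAR DISCRIMINANT ANALYSIS WITH RANDOM PROJECTIONS

### 2.1. Linear discriminant analysis

There are $K\ge2$ classes $\mathcal N(\boldsymbol\mu_i,\mathbf C)$ in $\mathbb R^p$, with priors $\pi_i\ge0$, $0\le i<K$. Put $\mathbf M=[\boldsymbol\mu_1-\boldsymbol\mu_0,\dots,\boldsymbol\mu_{K-1}-\boldsymbol\mu_0]$. Let $\mathbf W\in\mathbb R^{d\times p}$ have rank $d$ and row space $E$, and let $f_i$ be the density of $\mathbf W\boldsymbol x$ in class $i$. The error of projected LDA is

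$$\epsilon(E)=1-\int\max_i\pi_if_i .$$

It is a continuous function of the priors and of the Gram matrix

$$\Gamma_{\mathbf M,\mathbf C}(E)=\mathbf M^\top\mathbf W^\top(\mathbf W\mathbf C\mathbf W^\top)^{-1}\mathbf W\mathbf M. \tag{1}$$

For two equally likely classes, $\epsilon=\Phi(-\frac12\sqrt\Gamma)$.

### 2.2. Random projections

Since only $E$ matters, a random projection is a probability law $\nu$ on the Grassmannian $\mathbb G$ of $d$-dimensional subspaces of $\mathbb R^p$. A Gaussian matrix gives the uniform law $\sigma$. We call $\nu$ and $\nu'$ **$K$-equivalent** if $\int\epsilon\,d\nu=\int\epsilon\,d\nu'$ for every $K$-class problem. Throughout,

$$m=\min(d,p-d),\qquad q=\lfloor K/2\rfloor,$$

and $P_E$ is the orthogonal projector onto $E$.

## 3. MAIN RESULTS

### 3.1. Technical assumptions and tools

**Assumption 1.** *We have $1\le d<p$, the matrix $\mathbf C$ is positive definite, and $\mathbf W$ has rank $d$ almost surely.*

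No growth condition is needed. We use standard highest weight theory [11] and the following facts [12]. The space $L^2(\mathbb G)$ is the sum of inequivalent irreducible $O(p)$-modules $H_\lambda$, indexed by partitions $\lambda$ with at most $m$ parts. The module $H_\lambda$ has highest weight $2\lambda$, and the Laplacian $\Delta$ acts on it by $-a_\lambda$, where

$$a_\lambda=\sum_i2\lambda_i(2\lambda_i+p-2i).$$

Its zonal function is a symmetric polynomial in the $m$ squared cosines of the principal angles to a fixed subspace. The top-degree part of this polynomial is the zonal polynomial $Z_\lambda$. By the Pieri rule [13], $Z_{(1)}Z_\lambda$ contains $Z_{\lambda+e_i}$ with a positive coefficient whenever $\lambda+e_i$ is a partition with at most $m$ parts.

Let $\mathcal V_q\subset C(\mathbb G)$ be the closed span of the $H_\lambda$ with $\lambda_{2q+1}\le q$. The next lemma is a case of [9]. We include a short proof by the method of [14].

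**Lemma 1.** *$\mathcal V_q$ is the smallest closed $GL_p(\mathbb R)$-invariant subspace of $C(\mathbb G)$ containing all $H_\lambda$ for which $\lambda$ has at most $K-1$ parts.*

*Proof.* For symmetric traceless $X$, the function $\psi_X(E)=\operatorname{tr}(XP_E)$ belongs to $H_{(1)}$, and $a_{(1)}=2p$. The only even weights of $\mathrm{Sym}^2\mathbb C^p$ are $0$ and $\pm2e_i$. Hence $\psi_XH_\lambda$ has components only in $H_\lambda$ and the $H_{\lambda\pm e_i}$. By the Pieri rule, each admissible $H_{\lambda+e_i}$ occurs for some $X$.

The flow $E\mapsto e^{sX}E$ has velocity $P_E^\perp XP_E+P_EXP_E^\perp$, a fixed multiple of $\nabla\psi_X$. The derivative of $f\in H_\lambda$ along this flow is therefore proportional to

$$\Delta(\psi_Xf)-\psi_X\Delta f-f\Delta\psi_X .$$

Its component in $H_{\lambda+e_i}$ is that of $\psi_Xf$ multiplied by

$$a_\lambda+2p-a_{\lambda+e_i}=4(i-1-2\lambda_i). \tag{2}$$

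The only step that could leave $\mathcal V_q$ has $i=2q+1$ and $\lambda_i=q$, and there (2) vanishes. So for $f\in H_\lambda\subset\mathcal V_q$ and $h\in H_{\lambda'}\not\subset\mathcal V_q$, all derivatives of the analytic function $g\mapsto\int f(gE)h(E)\,d\sigma$ vanish at the identity. Together with $O(p)$-invariance, this proves that $\mathcal V_q$ is invariant. It contains the stated modules because $K-1\le2q$.

Conversely, let $\lambda_{2q+1}\le q$. Start from the first $2q-1\le K-1$ rows of $\lambda$ and add the remaining boxes row by row. In a row $i\ge2q$, the factor (2) vanishes only if $i\ge2q+1$ and the row already has at least $q$ boxes. This never happens, so $H_\lambda$ lies in the generated subspace. □

### 3.2. What the performance determines

**Proposition 1** (Identifiability). *The following are equivalent.*

1. *$\nu$ and $\nu'$ are $K$-equivalent.*
2. *For every $K$-class problem, $\Gamma$, and hence $\epsilon$, has the same law under $\nu$ and $\nu'$.*
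3. *$\int f\,d\nu=\int f\,d\nu'$ for all $f\in\mathcal V_q$.*

*If $m\le2q$, these conditions force $\nu=\nu'$. If $m>2q$, some $\nu\ne\sigma$ is $K$-equivalent to $\sigma$.*

*Proof.* Clearly 2 implies 1. Assume 1, and let $t_0=1$ and $t_1,\dots,t_{K-1}>0$. The identity

$$\min_it_if_i=\sum_{I\neq\emptyset}(-1)^{|I|+1}\max_{i\in I}t_if_i$$

shows that $\int\min_it_if_i$ has the same mean under both laws. A change of variables gives

$$\int_{(0,\infty)^{K-1}}\min_i(t_if_i)\prod_{i\ge1}t_i^{-1-1/K}\,dt=c_K\prod_{i\ge0}f_i^{1/K}.$$

Here $0<c_K<\infty$, since the integrand decays exponentially in the coordinates $\log t_i$. By Tonelli's theorem, the quantity

$$\int\prod_if_i^{1/K}=\exp\left(-\tfrac12\operatorname{tr}S\Gamma\right),\qquad S=K^{-1}I_{K-1}-K^{-2}\mathbf 1\mathbf 1^\top\succ0,$$

also has the same mean under both laws. Replacing $\mathbf M$ by $\mathbf MB$ replaces $S$ by $BSB^\top$, an arbitrary positive semidefinite matrix. The Laplace transforms of $\Gamma$ thus agree, which gives 2.

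Let $\mathcal A$ be the closed span of all continuous functions of the matrices (1). Condition 2 says that $\nu$ and $\nu'$ agree on $\mathcal A$. Since

$$\Gamma_{\mathbf M,I}(gE)=\Gamma_{g^\top\mathbf M,\,g^\top g}(E),$$

$\mathcal A$ is the closed $GL_p$-invariant subspace generated by the functions of $\mathbf M^\top P_E\mathbf M$.

Put $s=\min(K-1,p)$. Each of these functions is invariant under a conjugate of $O(p-s)$. Conversely, the leading $s\times s$ block of $P_E$ determines the $O(p-s)$-orbit of $E$. Indeed, it determines the Gram matrix of the vectors $e_i,P_Ee_i$ ($i\le s$), whose span is $P_E$-invariant, and also the rank of $P_E$ on the complement of that span. So $\mathcal A$ is generated by the $O(p-s)$-invariant functions.

By the branching rule, $H_\lambda$ contains a nonzero such function exactly when $\lambda$ has at most $s$ parts. Lemma 1 gives $\mathcal A=\mathcal V_q$, so 2 and 3 are equivalent.

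If $m\le2q$, then $\mathcal V_q=C(\mathbb G)$. Otherwise, let $\lambda$ have $2q+1$ parts equal to $q+1$. For a real nonzero $h\in H_\lambda$ with $|h|\le1$, take $\nu=(1+h)\sigma$. □

Thus information about the projection arrives with every second class. Three classes reveal no more than two, while four reveal more as soon as $m\ge3$.

### 3.3. Degrees of freedom

Let $\mathfrak d$ be the infimum of the Hausdorff dimensions of Borel sets that carry a law $K$-equivalent to $\sigma$. Proposition 1 gives $\mathfrak d=d(p-d)$ when $m\le2q$. Past this threshold, $\mathfrak d$ stays linear in $p$.

**Proposition 2** (Degrees of freedom). *If $m>2q$, then*

$$2q\max(d,p-d)\le\mathfrak d\le2q(p-2q).$$

*Proof.* Let $\nu$ be $K$-equivalent to $\sigma$ and carried by $\Omega$. Draw $E\sim\nu$, and then a uniform $2q$-dimensional subspace $E'\subset E$. For continuous $f$, the function $\mathbb E[f(E')\mid E]$ involves only partitions with at most $2q$ parts, by equivariance. It belongs to $\mathcal V_q$, so $E'$ is uniform among the $2q$-dimensional subspaces of $\mathbb R^p$.

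Locally, the possible values of $E'$ form a Lipschitz image of the product of $\Omega$ with a manifold of dimension $2q(d-2q)$. Hence

$$\dim\Omega+2q(d-2q)\ge2q(p-2q),$$

that is, $\dim\Omega\ge2q(p-d)$. Drawing $E'\subset E^\perp$ instead gives $\dim\Omega\ge2qd$.

For the upper bound, view the covectors of $\mathbb G$ as $d\times(p-d)$ matrices. Those of rank at most $2q$ form an algebraic cone of dimension $2q(p-2q)$. A generic linear subspace of that codimension meets the cone only at $0$. So there is a small submanifold $\mathcal M\subset\mathbb G$ of dimension $2q(p-2q)$ whose nonzero conormal vectors all have rank greater than $2q$. Let $\nu_0$ be a probability measure with a smooth, compactly supported density on $\mathcal M$.

Let $\Pi$ act on distributions by retaining the components $H_\lambda\subset\mathcal V_q$. It preserves Sobolev spaces. We claim that $\Pi(f\nu_0)$ is smooth for every $f\in C^\infty(\mathbb G)$.

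By the Harish-Chandra isomorphism [15, Ch. II], every symmetric polynomial in $x_i=(2\lambda_i+p/2-i)^2$, $i\le m$, gives the eigenvalues of an invariant differential operator. Up to a nonzero constant, the principal symbol is the top-degree part of the polynomial, evaluated at the squared singular values of the covector.

On $\mathcal V_q$, the $x_i$ with $i>2q$ take finitely many values. Let $u$ be a monic polynomial vanishing at these values. Let $\mathcal D$ correspond to the $(2q+1)$-th elementary symmetric polynomial in $u(x_1),\dots,u(x_m)$. Then $\Pi\mathcal D=0$, and $\mathcal D$ is elliptic at all covectors of rank greater than $2q$. In particular, it is elliptic on the wavefront set of $f\nu_0$. A microlocal parametrix [16, §18.1] writes $f\nu_0$ as $\mathcal D$ applied to a distribution, plus a smooth function. The claim follows.

By the closed graph theorem, $f\mapsto\Pi(f\nu_0)$ is continuous on $C^\infty(\mathbb G)$. Now let $f\in\mathcal V_q$ be smooth and strictly positive. The rotations of $\nu_0$ average to $\sigma$, so

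$$f=\int_{O(p)}\Pi(f\,g_*\nu_0)\,dg .$$

The integrand is a continuous $C(\mathbb G)$-valued function of $g$. A Riemann sum therefore gives a positive measure $\nu_1$, carried by finitely many rotations of $\mathcal M$, with $|\Pi\nu_1-f/2|\le f/4$. The remainder $f-\Pi\nu_1$ is smooth, belongs to $\mathcal V_q$, and lies between $f/4$ and $3f/4$.

Start from $f=1$ and repeat with each remainder. We obtain positive measures with $\sum_{i\ge1}\Pi\nu_i=1$ uniformly. Their sum has mass one and agrees with $\sigma$ on $\mathcal V_q$. It is carried by countably many rotations of $\mathcal M$. □

The two bounds differ by a factor of at most two. When $m=o(p)$ they give $\mathfrak d\sim2qp$.

### 3.4. Exact performance in near-linear time

Having few parameters does not make a projection cheap to apply. We now show that the cost $dp$ of a dense matrix can also be avoided.

**Proposition 3** (Fast projection). *For all $p$ and $K$, there is a random matrix in $SO(p)$ whose first $d$ rows are $K$-equivalent to a Gaussian projection for every $d<p$. Each realization can be applied to a vector in $O(K^3p\log^{29}p)$ arithmetic operations.*

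*Proof.* Put $r=2q$, $R=2r$, $G=SO(p)$ and $n=\lfloor p/2\rfloor$. We may assume that $p$ is large and that $r^3\log^{29}p\le p$, since otherwise a dense Haar matrix meets the bound. The constants $c,c_1,c_2,\dots$ are positive and absolute.

Let $\rho_\omega$ be the irreducible representation of $G$ with highest weight $\omega\in\mathbb Z^n$. We use the same symbol for its differential, and write $D_\omega$ for its dimension and $|\omega|=\sum_i|\omega_i|$ for its degree. Define

$$\mathcal S_r=\{\omega:\ |\omega_i|\le r\text{ for all }i>r\}.$$

The highest weights in $\mathcal V_q$ belong to $\mathcal S_r$. By Proposition 1, it suffices to find a fast random $U$ with

$$\mathbb E\rho_\omega(U)=0\quad\text{for all }\omega\in\mathcal S_r\setminus\{0\}. \tag{3}$$

These are infinitely many conditions. We will meet them approximately, using a separate factor for each of three ranges of degree, and remove the error by reweighting.

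**Step 1: the representations.** Let $J_a=e_{2a-1}e_{2a}^\top-e_{2a}e_{2a-1}^\top$ and $z_a=(e_{2a-1}+ie_{2a})/\sqrt2$. Weights are the joint eigenvalues of the operators $\hat w_a=-i\rho(J_a)$, $a\le n$.

Let $v_\omega$ be the normalized tensor product of the vectors $z_1\wedge\dots\wedge z_l$, with one factor for each column of the diagram of $\omega$, where $l$ is the length of the column. If $\omega_n<0$, use $\bar z_n$ in place of $z_n$. This highest weight vector generates $\rho_\omega$ inside $(\mathbb C^p)^{\otimes k}$, where $k=|\omega|$. Since $z_a^\top z_b=0$, all tensors in this copy are traceless. We also obtain

$$\|\rho_\omega(X)\|\le k\|X\|\quad\text{for }X\in\mathfrak{so}(p,\mathbb C),\qquad\sum_{|\omega|=k}D_\omega\le p^k. \tag{4}$$

We claim that $\mathcal S_r$ is the set of constituents of

$$\mathcal F_r=\mathrm{Sym}(\mathbb C^p\otimes\mathbb C^r)\otimes(\Lambda\mathbb C^p)^{\otimes r},$$

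and likewise for $R$. The first factor consists of the polynomials in $r$ vectors. Evaluation at a point shows that each of its constituents has an $SO(p-r)$-fixed vector, and so has at most $r$ nonzero entries. Tensoring with the second factor adds a weight whose entries are at most $r$ in modulus. Thus all constituents lie in $\mathcal S_r$.

Conversely, let $\omega\in\mathcal S_r$. Place its first $r$ columns in the exterior factors. Every other column has length $l\le r$, and we represent it by the polynomial $\det[z_a\otimes e_b]_{a,b\le l}$. The product is a highest weight vector of weight $\omega$, whose symmetric degree lies in $[|\omega|-rp,|\omega|]$. This proves the claim, and also

$$\sum_{\omega\in\mathcal S_R,\ |\omega|\le k}D_\omega\le(2k+2)^{Rp}. \tag{5}$$

In particular, $\mathcal S_r$ is closed under conjugation. Since $\mathcal F_r\otimes\mathcal F_r=\mathcal F_R$, the tensor product of two members of $\mathcal S_r$ decomposes within $\mathcal S_R$.

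**Step 2: from approximate to exact.** The idea of correcting an approximately uniform law comes from the finite setting [17, 18]. We use the Fourier algebra of $G$ [19]. It consists of the functions

$$f(g)=\sum_\omega D_\omega\operatorname{tr}(A_\omega\rho_\omega(g)^*)\quad\text{with}\quad\|f\|_A=\sum_\omega D_\omega\|A_\omega\|_{\rm nuc}<\infty .$$

It is a Banach algebra under pointwise multiplication, and $\|f\|_\infty\le\|f\|_A$.

Given a random $U\in G$ and a conjugation-closed set $\mathcal T\ni0$ of highest weights, put

$$\varepsilon=\sum_{\omega\in\mathcal T\setminus0}D_\omega^2\|\mathbb E\rho_\omega(U)\|,\qquad\gamma(g)=\sum_{\omega\in\mathcal T\setminus0}D_\omega\operatorname{tr}\big(\mathbb E[\rho_\omega(U)]\rho_\omega(g)^*\big).$$

If $\varepsilon<\infty$, then $\gamma$ is real and $\|\gamma\|_A\le\varepsilon$. For $f$ in the algebra with spectrum in $\mathcal T$, Schur orthogonality gives

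$$\mathbb Ef(U)=\int_Gf\,(1+\gamma)\,dg. \tag{6}$$

Suppose that $\varepsilon<1/2$ for $\mathcal T=\mathcal S_R$. Let $\Pi_r$ be the contraction that retains the components in $\mathcal S_r$. A Neumann series solves

$$h+\Pi_r(\gamma h)=1.$$

The solution is real, has spectrum in $\mathcal S_r$, and satisfies $\|h-1\|_\infty\le\varepsilon/(1-\varepsilon)<1$. If $f$ has spectrum in $\mathcal S_r$, then $hf$ has spectrum in $\mathcal S_R$, and (6) gives

$$\mathbb E[h(U)f(U)]=\int f\,\Pi_r(h+\gamma h)\,dg=\int f\,dg.$$

So reweighting the law of $U$ by $h$ gives a probability law that satisfies (3) and has the same realizations. It remains to construct a fast $U$ with $\varepsilon<1/2$.

**Step 3: low degrees.** Let $H$ be the discrete Hartley matrix. It is symmetric and orthogonal, has entries at most $\sqrt{2/p}$ in modulus, and is applied in $O(p\log p)$ operations. Let $F=H\operatorname{diag}(\pm1)H$ with independent uniform signs. Rudelson and Vershynin [20, Lemma 3.5] give

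$$\mathbb E\max_{|I|\le s}\|F_{II}\|=O\big(\sqrt{s/p}\,\log^2p\big).$$

The maximum is convex and $\sqrt{2s/p}$-Lipschitz in the signs. Talagrand's concentration inequality [21] and a union bound over $s$ allow us to fix $F$ such that

$$\|F_{II'}\|^2\le c_1\frac sp\log^4p\quad\text{for all }s\text{ and all }|I|,|I'|\le s. \tag{7}$$

Changing the sign of one row if necessary, we have $F\in G$.

Let $t=\lfloor c_2p/\log^{12}p\rfloor$ with $c_2$ small. Let $u,v$ be traceless unit tensors of order $1\le k\le t$, invariant under the signed permutation matrices in $G$. We claim that

$$|\langle u,F^{\otimes k}v\rangle|\le e^{-k}. \tag{8}$$

Since $k<p$, the determinant of a signed permutation can always be corrected at an unused index. So an entry of $v$ depends only on the partition $\alpha$ of the $k$ positions by equal indices. This value $v_\alpha$ vanishes unless all blocks have even size, and in particular $k$ is even. Let $M_s$ be the total squared mass of the entries with $s$ distinct indices:

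$$M_s=p(p-1)\cdots(p-s+1)\sum_{\alpha\text{ with }s\text{ blocks}}|v_\alpha|^2 .$$

A partition into $s$ even blocks has at least $2s-k/2$ blocks of size two. Contracting along such a block $B$ gives

$$(p-s+1)v_\alpha=-\sum_{B'\ne B}v_{\alpha(B,B')},$$

where $\alpha(B,B')$ merges $B$ with $B'$. As $\sum_{B'}|B\cup B'|\le2k$, the Cauchy–Schwarz inequality yields

$$(p-s+1)^2|v_\alpha|^2\le2k\sum_{B'\neq B}\frac{|v_{\alpha(B,B')}|^2}{|B\cup B'|}.$$

Sum over $\alpha$ and $B$. A merged block of size $j$ arises in at most $\binom j2$ ways, and the sum of $\binom j2/j$ over the blocks of a partition is at most $k/2$. Hence

$$(2s-k/2)(p-s+1)M_s\le k^2M_{s-1}.$$

It follows that $M_{\lfloor k/4\rfloor+i}\le(2k^2/p)^i/i!$, and so

$$\sum_{s>k/3}M_s\le2(66k/p)^{k/12}.$$

The same holds for $u$. Split the remaining parts of $u$ and $v$ according to the set of indices used. There are at most $(3ep/k)^{k/3}$ such sets, and a pair $I,I'$ interacts with norm at most $\|F_{II'}\|^k$. By (7),

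$$|\langle u,F^{\otimes k}v\rangle|\le\Big(\frac{3ep}k\Big)^{k/3}\Big(\frac{c_1k\log^4p}p\Big)^{k/2}+3\Big(\frac{66k}p\Big)^{k/24}.$$

This proves (8) when $c_2$ is small.

Let $V=S_0FS_1\cdots FS_{\lceil3\log p\rceil}$, where the $S_i$ are independent uniform signed permutations in $G$. Both $V$ and $V^\top$ cost $O(p\log^2p)$ operations. Averaging over $S_i$ projects onto invariant tensors, so (8) and (4) give

$$\sum_{1\le|\omega|\le t}D_\omega^2\|\mathbb E\rho_\omega(V)\|\le\sum_{k\ge1}p^{2k}p^{-3k}\le\frac2p. \tag{9}$$

By (6), every polynomial $f$ of degree at most $t$ that is nonnegative on $G$ satisfies

$$\mathbb Ef(V)\le2\int_Gf\,dg. \tag{10}$$

**Step 4: intermediate degrees.** For real antisymmetric matrices, put $\langle X,\xi\rangle=\frac12\operatorname{tr}X^\top\xi$, $|\xi|=\frac12\|\xi\|_{\rm nuc}$ and $y(\xi)=(\langle J_a,\xi\rangle)_{a\le n}$. Then $\|y(\xi)\|_1\le|\xi|$. Let $T$ be uniform on the torus generated by the $J_a$, independently of $V$. We prove that, for some $\kappa\ge cp/(r^2\log^{26}p)$,

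$$\mathbb P\big(\|y(V\xi V^\top)\|_1\le1/p\big)\le e^{-\kappa}\quad\text{if }|\xi|=1,\ \operatorname{rank}\xi\le2R, \tag{11}$$

$$\|\mathbb E\rho_\omega(V^\top TV)\|\le e^{-\kappa}\quad\text{if }\omega\in\mathcal S_R,\ k=|\omega|>t. \tag{12}$$

We first obtain two tail bounds for a Haar matrix $g$, and then transfer them to $V$ through (10).

*First tail bound.* After conjugation, $\xi=\sum_a s_aJ_a$ with $|s_1|=\|\xi\|$. The first coordinate of $y(g\xi g^\top)$ is $\sum_as_a\det g_{\{1,2\},\{2a-1,2a\}}$. Changing the sign of the first column preserves the law of the first two rows of $g$, and flips only the first term. Each minor has second moment $\binom p2^{-1}$ and fourth moment $O(p^{-4})$, so its mean modulus is at least $c/p$. Therefore, for every antisymmetric $\xi$,

$$\mathbb E\|y(g\xi g^\top)\|_1\ge c\|\xi\|. \tag{13}$$

A 1-Lipschitz function of $g$ falls $x$ below its mean with probability at most $2e^{-cpx^2}$ [21]. For $\xi$ as in (11), we have $\|\xi\|\ge1/R$, and $g\mapsto\|y(g\xi g^\top)\|_1$ is 2-Lipschitz. With $\eta=c_3/r$ and $c_3$ small, we get

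$$\mathbb P\big(\|y(g\xi g^\top)\|_1<\eta\big)\le2e^{-cp\eta^2}. \tag{14}$$

*Second tail bound.* Let $\omega$ be as in (12), and let $w$ be a uniformly chosen weight of $\rho_\omega$, counted with multiplicity. By Schur's lemma, $w$ can be sampled as follows. Draw $g$, expand $g^{\otimes k}v_\omega$ in the product basis formed from the $z_a$, the $\bar z_a$ and, for odd $p$, $e_p$, and select a basis tensor with probability equal to the squared modulus of its coefficient. Then $w_a$ is the number of factors $z_a$ minus the number of factors $\bar z_a$. Given $g$, the columns of $\omega$ contribute independent determinantal point processes, with $k$ points in total.

We have $\mathbb E[w\mid g]=y(g\xi_\omega g^\top)$, where $\xi_\omega=\sum_a\omega_aJ_a$. So (13) gives $\mathbb E\|w\|_1\ge c\omega_1$.

Let the first column have length $l$, and let $w'\in\{-1,0,1\}$ be its contribution to $w_1$. The representation given by this column has Casimir eigenvalue $l(p-l)$. Hence

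$$\mathbb Ew'^2=l(p-l)\Big/\binom p2,\qquad\mathbb E\big(\mathbb E[w'\mid g]\big)^2=l\Big/\binom p2 .$$

Conditioning on $g$ and on the other columns gives $\mathbb E|w_1|\ge\frac12\mathbb E\operatorname{Var}(w'\mid g)\ge cl/p$. Since $k\le R(\omega_1+l)$, the two estimates show that $\mathbb E\|w\|_1\ge3\eta k$ when $c_3$ is small.

The operator $\sum_a|\hat w_a|$ on $(\mathbb C^p)^{\otimes k}$ is within $1$ in norm of an operator that ignores any prescribed tensor factor. Changing $g$ in one factor at a time shows that $g\mapsto\mathbb E[\|w\|_1\mid g]$ is $2k$-Lipschitz. Moreover, a 1-Lipschitz function of a determinantal process with exactly $k$ points falls $x$ below its mean with probability at most $e^{-x^2/(8k)}$ [22, Theorem 3.1]. Consequently,

$$\mathbb P(\|w\|_1<\eta k)\le2e^{-cp\eta^2}+e^{-\eta^2t/8}. \tag{15}$$

*A test polynomial.* Let $t_0=\lfloor t/32\rfloor$ and $b=t_0/(1+\log p)$. With $\operatorname{sinc}x=\sin x/x$, define

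$$\phi(y)=\prod_{a\le n}\prod_{j\le p}\operatorname{sinc}(by_a/j).$$

This is the characteristic function of a random vector whose coordinates are bounded by $t_0$. On $\|y\|_1\le1$, it therefore differs from its Taylor polynomial $\phi_0$ of degree less than $8t_0$ by at most $t_0^{8t_0}/(8t_0)!\le e^{-8t_0}$.

On the same ball, the inequality $|\operatorname{sinc}x|\le e^{-\min(x^2,1)/6}$ gives

$$|\phi(y)|\le\exp\Big(-\tfrac1{12}\sum_a\min(b^2y_a^2,\,b|y_a|)\Big).$$

If $\|y\|_1\ge\eta$, the coordinates with $|y_a|\ge\eta/p$ carry mass at least $\eta/2$. Thus $|\phi(y)|\le e^{-b^2\eta^2/(24p)}$.

Put $Q=2\phi_0^2$ and $\kappa=c_4b^2\eta^2/p$, with $c_4$ small. Then $\kappa$ has the announced size, and $\kappa\ge c\log^3p$. The nonnegative polynomial $Q$ has degree at most $t/2$ and satisfies

- $Q\ge1$ on $\|y\|_1\le1/p$,
- $Q\le3$ on $\|y\|_1\le1$,
- $Q\le e^{-2\kappa}$ on $\eta\le\|y\|_1\le1$.

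The bounds (14) and (15) are also at most $e^{-2\kappa}$. Applying (10) to $Q(y(g\xi g^\top))$ bounds the probability in (11) by $8e^{-2\kappa}\le e^{-\kappa}$.

Next, $\mathbb E\rho_\omega(T)$ is the projector onto the zero weight space, so $0\preceq\mathbb E\rho_\omega(T)\preceq Q(\hat w/k)$. For a unit vector $v$, consider

$$f(g)=\langle\rho_\omega(g)v,\,Q(\hat w/k)\rho_\omega(g)v\rangle .$$

The operator $\rho_\omega(g)^*\hat w_a\rho_\omega(g)=-i\rho_\omega(g^\top J_ag)$ is quadratic in $g$. Thus $f$ has degree at most $t$, however large $k$ is. By Schur's lemma and (15), $\int f\,dg=\mathbb EQ(w/k)\le4e^{-2\kappa}$. Now (10) proves (12).

**Step 5: high degrees.** The bound (12) is not summable over all $\omega$, so we also need decay in $k$.

The matrices $\xi$ in (11) have a $1/(2p)$-net for the norm $|\cdot|$ of size $p^{O(rp)}$. Take

$$L=\lceil c_5rp\log p/\kappa\rceil=O(r^3\log^{27}p)$$

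with $c_5$ large. By (11) and a union bound, we can fix realizations $V_1,\dots,V_L$ of $V$ such that every such $\xi$ has $\|y(V_i\xi V_i^\top)\|_1\ge1/(2p)$ for some $i$. List the matrices $V_i^\top J_aV_i$ as $X_1,X_2,\dots$, grouped by $i$. There are at most $N=p^2$ of them, and

$$\sum_j\langle X_j,\xi\rangle^2\ge\frac{\langle\xi,\xi\rangle}{2p^3}\quad\text{whenever }\operatorname{rank}\xi\le2R. \tag{16}$$

Let $\omega\in\mathcal S_R$ have degree $k>p^{40}$, and let $v$ be a unit vector of $\rho=\rho_\omega$. As in Step 1, realize $v$ in $\mathrm{Sym}^s(\mathbb C^p\otimes\mathbb C^R)\otimes(\Lambda\mathbb C^p)^{\otimes R}$, with $k-Rp\le s\le k$.

The quantum de Finetti theorem [23] states that the two-factor marginal of a state on $\mathrm{Sym}^s(\mathbb C^{pR})$ is within $O(pR/s)$, in nuclear norm, of a mixture of states $(zz^*)^{\otimes2}$ with $\|z\|=1$. View $z$ as a $p\times R$ matrix $Z$. Then $z^*(iX\otimes I)z=\langle X,\xi_z\rangle$, where $\xi_z=2\operatorname{Im}(ZZ^*)$ is antisymmetric of rank at most $2R$.

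For real antisymmetric $X$ with $\|X\|\le1$, the exterior factors contribute an operator of norm at most $Rp$ to $\rho(X)$. Hence

$$\|\rho(X)v\|^2=s^2\,\mathbb E_z\langle X,\xi_z\rangle^2+O(kp^2),$$

with a law of $z$ that does not depend on $X$. Sum this over the $X_j$, and separately over the standard basis of antisymmetric matrices. The second sum is the Casimir eigenvalue, which is at least $\omega_1^2\ge4k^2/p^2$. By (16),

$$\sum_j\|\rho(X_j)v\|^2\ge\frac{2k^2}{p^5}-O(kp^4)\ge\frac{k^2}{p^5}. \tag{17}$$

Let $\tau=p^{-10}$ and $U_3=\prod_j\exp(\theta_jX_j)$. Here the $\theta_j$ are independent, with density proportional to $(1-\theta^2/\tau^2)^{2N}$ on $[-\tau,\tau]$. Denote their joint density by $\varphi$. Differentiation gives

$$\Delta_\theta\rho(U_3)=\rho(U_3)A(\theta),\qquad A(\theta)=\sum_j\rho(Y_j)^2,$$

where $Y_j$ is $X_j$ conjugated by the product of the later factors.

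For complex $|\theta_j|\le2\tau$, we have $\|Y_j-X_j\|\le8N\tau$. By (4), $\|A(\theta)-A(0)\|\le24k^2/p^6$. Then (17) gives $\|A(\theta)^{-1}\|\le2p^5/k^2$.

Define $\mathcal LB=\Delta_\theta(A^{-1}B)$. Since $\varphi$ vanishes to order $2N$ on each face of the cube, repeated integration by parts gives

$$\mathbb E\rho(U_3)=\int\rho(U_3)\,\mathcal L^N(\varphi I)\,d\theta .$$

Consider the complex $\theta$ with every coordinate within $\tau/N$ of $[-\tau,\tau]$. There, the modulus of the polynomial $\varphi$ times the volume of the cube is at most $(c_6N)^N$. Shrink this neighborhood by $\tau/N^2$ at each application of $\mathcal L$. By Cauchy's estimates, each application multiplies the supremum norm by at most

$$2N(N^2/\tau)^2\cdot2p^5/k^2=4p^{35}/k^2.$$

Therefore,

$$\|\mathbb E\rho_\omega(U_3)\|\le(4c_6p^{37}/k^2)^N\le k^{-p^2}. \tag{18}$$

**Step 6: conclusion.** Let $U=U_1U_2U_3$ with independent factors, where $U_1$ is a copy of $V$ and $U_2$ is a product of $L$ independent copies of $V^\top TV$. The factor $U_3$ is a product of $L$ torus elements conjugated by the $V_i$. So $U$ costs $O(Lp\log^2p)=O(r^3p\log^{29}p)$ operations.

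The norm $\|\mathbb E\rho_\omega(U)\|$ is at most the corresponding norm for any one factor. For $\mathcal T=\mathcal S_R$ and $c_5$ large, (5), (9), (12) and (18) give

$$\varepsilon\le\frac2p+(2p^{40}+2)^{2Rp}e^{-L\kappa}+\sum_{k>p^{40}}(2k+2)^{2Rp}k^{-p^2}\le\frac4p .$$

Step 2 completes the proof. □

The exact law is obtained by an existence argument, since we have no efficient way to evaluate the weight $h$. However, $|h-1|=O(1/p)$. The unweighted product $U$, which is easy to sample, thus gives every event about the error its Gaussian probability up to a factor $1\pm O(1/p)$, however rare the event is.

Property (3) also covers estimated statistics, a direction raised in [1]. For two classes, the classifier depends on $\mathbf W$ only through

$$\beta=\mathbf W^\top(\mathbf W\mathbf C\mathbf W^\top)^{-1}\mathbf W\boldsymbol\mu,\qquad\boldsymbol\mu=\boldsymbol\mu_0-\boldsymbol\mu_1.$$

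Let $\mathbf W_\perp$ hold the remaining rows of $U$. Then $\beta$ is the zero of the affine map $\Psi(x)=(\mathbf W(\mathbf Cx-\boldsymbol\mu),\mathbf W_\perp x)$, whose Jacobian has modulus $\det(\mathbf W\mathbf C\mathbf W^\top)$. For $f\in C_c(\mathbb R^p)$ and a continuous approximate identity $\chi_\delta$, the value $f(\beta)$ is the bounded limit of

$$\int f(x)\,\chi_\delta(\Psi(x))\det(\mathbf W\mathbf C\mathbf W^\top)\,dx .$$

For fixed $x$, the integrand is a continuous function of $Ux$ and $U(\mathbf Cx-\boldsymbol\mu)$, multiplied by a quadratic form in minors of $U$. It is a uniform limit of matrix coefficients of $\mathcal F_2$, so by (3) it has its Haar mean. Hence $\beta$ itself has the same law as under a Gaussian projection. After conditioning on a training set independent of $U$, this applies to any estimates $\hat{\boldsymbol\mu}$ and $\hat{\mathbf C}\succ0$, and to the error under any test distribution.

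### 3.5. An example

The smallest case of non-uniqueness is $p=6$, $d=3$. Let

$$Z=[e_1+ie_2,\ e_3+ie_4,\ e_5+ie_6],\qquad h(E)=\operatorname{Re}\big[\det(Z^\top P_EZ)^2\big].$$

The squared determinant is a highest weight vector of $H_{(2,2,2)}$. Since $Z^\top Z=0$, we have $Z^\top P_EZ=Z^\top(P_E-\frac12I)Z$, and so $|h|\le1$. The function $h$ equals $1$ at $\operatorname{span}(e_1,e_3,e_5)$ and $-1$ at $\operatorname{span}(e_1+e_2,e_3,e_5)$.

Draw a Gaussian $3\times6$ matrix, accept it with probability $(1+h(E))/2$, and redraw otherwise. The density of the accepted subspace ranges from $0$ to $2$. By Proposition 1, this selection leaves the error distribution of every two-class and three-class problem unchanged, and it changes the mean error of some four-class problem.

## 4. CONCLUSIONS AND FUTURE WORKS

Part of the universality of projected LDA is exact. The performance on $K$-class problems sees only the components of the projection law in $\mathcal V_{\lfloor K/2\rfloor}$. These components can be matched with $O(Kp)$ continuous parameters, and, for fixed $K$, by a transform of near-linear cost.

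Three questions remain. The bounds of Proposition 2 do not meet when $d$ and $p-d$ are both proportional to $p$. The exponent $29$, which we did not optimize, makes Proposition 3 a theoretical statement, and we do not know whether $O(p\log p)$ operations suffice. It would also be useful to have an efficient sampler for an exactly equivalent fast projection.
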